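\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\hit}{h_{\rm it}}
\newcommand{\hseed}{h_{\rm seed}}
\newcommand{\hbare}{h_{\rm bare}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Long Random-Field Curie-Weiss Chains\\ and Their Third Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
Threshold saturation in spatially coupled systems is usually derived by
sending the size $N$ of the individual systems to infinity before the
length $L$ of the chain. We determine how far this order of limits can be
relaxed for the Curie-Weiss chain with Gaussian random fields, in its
ferromagnetic phase, with a uniform window of width $w$, as $w$ and $L/w$
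tend to infinity. Message passing has a sharp threshold, which is a
function of $\gamma=\lim \ln(L/w)/((2w+1)N)$. For a chain seeded at its
boundary, this is the static threshold if and only if $\gamma=0$. For all
large $\gamma$, including $\gamma=\infty$, it is a third threshold, which
lies strictly between the static and iterative thresholds of the
individual system and is the same with or without the seed. The third
threshold stays away from the other two as the disorder tends to zero. At
strong coupling it is asymptotically halfway between them.
\end{abstract}

\section{Introduction}

Spatial coupling originates in coding theory. A chain of low-density
parity-check (LDPC) codes \cite{FZ}, tied together across a wide window
and helped at its boundary, can be decoded by belief propagation (BP)
almost up to the maximum-a-posteriori threshold of a single code
\cite{KRU}. Hassani, Macris and Urbanke \cite{HMU}, \cite{HMU2} gave
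evidence that this threshold saturation is shared by mean field models at
large. One of their examples is a chain of random-field Curie-Weiss (RFCW)
systems, in which quenched fields stand for the channel noise. A single
RFCW system has a static threshold $h_s=0$ and an iterative threshold
$\hit>0$. In the chain, a kink starts at the boundary and removes the
metastable phase at any field $h>0$, once the window is wide enough. For
monotone scalar recursions of this kind, saturation is now a theorem
\cite{YJNP}, \cite{KRU2}.

These results concern a deterministic recursion, obtained by letting the
size $N$ of each system tend to infinity at a fixed chain length $L$. A
convolutional system, however, is meant to run for a long time with
components of a given size. It is then natural to ask whether saturation
holds uniformly in $L$, and if it does not, what replaces it.

In this paper we answer both questions for Gaussian fields and a uniform
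window of growing width $w\ll L$. Let $n=(2w+1)N$ be the number of spins
in a window. Saturation holds precisely when $\ln(L/w)=o(n)$. For
$L/w=e^{\gamma n}$ the threshold is of order $\sqrt\gamma$ when $\gamma$
is small, and it stops moving beyond a finite value of $\gamma$. Its final
value $h_*$ satisfies
$$
h_s<h_*<\hit .
$$
Thus a very long chain loses part of the gain due to coupling, but not all
of it, and the remaining part needs no help from the boundary. The loss
does not vanish with the variance of the fields. At strong coupling it is
asymptotically one half of the gain.

For codes, Olmos and Urbanke \cite{OU} describe the stopping of the
decoding wave by fluctuations, through a scaling law based on a Gaussian
approximation. Caltagirone et al.\ \cite{CFMZ} study the wave in the
Curie-Weiss chain and point out that, without disorder, such effects are
absent. For $N=1$ our chain is the one-dimensional random-field Kac model,
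whose equilibrium states are analyzed in \cite{COPV}. The threshold $h_*$
comes from a competition between rare regions that stop a front and rare
regions that start one. The closest rigorous use of this idea known to us
is due to Barmpalias, Elwes and Lewis-Pye \cite{BEL}, for Schelling
segregation on a ring, where the randomness is in the initial
configuration. The role of rare droplets and of pinning at disordered
spinodals is also stressed by Nandi, Biroli and Tarjus \cite{NBT}. To our
knowledge, the threshold of an exponentially long disordered coupled chain
has not been determined before.

We first define the chain and state the results. We then study the two
kinds of rare regions, and deduce the thresholds. Finally we treat the
limits of weak disorder and strong coupling.

\section{Random-Field Models on Complete Graphs}

The RFCW model has $N$ spins $s_i=\pm1$ and Hamiltonian
$-\frac JN\sum_{\langle i,j\rangle}s_is_j-\sum_i(h+H_i)s_i$. Throughout,
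the $H_i$ are i.i.d.\ with the centered Gaussian law $\nu$ of variance
$\sigma^2>0$. Set
$$
f(y)={\bf E}[\tanh(y+H)] .
$$
This function is odd, increasing and $1$-Lipschitz. It is strictly concave
for $y>0$, because $f'$ is analytic and is a convolution of two symmetric
unimodal functions. In terms of the local field $y=h+Jm$, the mean field
equation $m=f(h+Jm)$ becomes the Van der Waals curve $h=y-Jf(y)$.

We always assume that the system is ferromagnetic, $Jf'(0)>1$. In
particular $J>1$. Then $y-Jf(y)$ has a unique local maximum, at a point
$a<0$, and its height is the iterative threshold $\hit\in(0,J)$. For
$0<h<\hit$ there are three solutions $y_-(h)<y_0(h)<0<y_+(h)$, and
\begin{equation}\label{const}
\{c:\ h+Jf(c)\le c\}=[y_-,y_0]\cup[y_+,\infty).
\end{equation}
For all these $h$, the first interval contains $a$ in its interior and the
second contains $b=2J$. The metastable and stable magnetizations are
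$m_-(h)=f(y_-)$ and $m_+(h)=f(y_+)$.

\subsection{Chain of Finite Random-Field Systems}

Place $N$ spins, with i.i.d.\ fields $H_{iz}$, at each position
$z\in\{-L,\dots,L\}$. Spins whose positions differ by at most $w$ are
coupled with strength $J/n$, where $n=(2w+1)N$. This is the uniform window
of \cite{HMU2}. For a given sample of the fields, the message passing
equations are
\begin{equation}\label{mp}
\begin{split}
y^t(z)&=h+\frac{J}{2w+1}\sum_{|k|\le w}m^t(z+k),\\
m^{t+1}(z)&=\frac1N\sum_{i=1}^N\tanh(y^t(z)+H_{iz}),\quad |z|\le L .
\end{split}
\end{equation}
For $z<-L$ the magnetization is held at $m_-(h)$. For $z>L$ it is held at
$m_+(h)$ in the {\it seeded} chain, as in \cite{HMU}, and at $m_-(h)$ in
the {\it bare} chain. We start from $m^0(z)=-1$ for $|z|\le L$. The
iterates increase to a fixed point $(m^*,y^*)$, and we observe
$$
\overline m=\frac1{2L+1}\sum_{z=-L}^Lm^*(z).
$$
We fix $J,\sigma,h$ and consider any sequence of chains with
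\begin{equation}\label{regime}
w\to\infty,\quad \frac Lw\to\infty,\quad
\frac1n\ln\frac Lw\to\gamma\in[0,\infty].
\end{equation}
The size $N\ge1$ may stay bounded or grow at any rate.

\subsection{Thresholds of the Chain}

Measure positions by $x=z/(2w+1)$, so that a unit length holds $n$ spins.
A {\it medium} is a measurable family $F=(F_x)_{x\in\mathbb R}$ of
nondecreasing $1$-Lipschitz functions $F_x:\mathbb R\to[-1,1]$. It defines
the order preserving operator
$$
T_h^Fy(x)=h+J\int_{x-1/2}^{x+1/2}F_{x'}(y(x'))\,dx' .
$$
A bounded measurable $y$ with $T_h^Fy\le y$ is a {\it supersolution at
$h$}. It is then also a supersolution at every smaller field. The {\it
pure} medium has $F_x=f$, and its operator is written $T_h$.

A {\it defect} is a measurable family $\pi=(\pi_x)$ of probability laws on
$\mathbb R$, with $\pi_x=\nu$ outside a bounded interval, in which we say
it is supported. Its medium and its {\it cost} are
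$$
F_x(y)=\int\tanh(y+H)\,\pi_x(dH),\ \ S(\pi)=\int D(\pi_x\|\nu)\,dx,
$$
where $D$ is the relative entropy.

\begin{definition}
Let $0<h<\hit$. A defect is a {\it wall} at $h$ if it has a supersolution
at $h$ with a negative limit at $-\infty$ and a positive limit at
$+\infty$. It is {\it inert} at $h$ if it has one with negative limits at
both ends. It is a {\it nucleus} at $h$ if it is not inert. We denote by
$R(h)$ the infimum of the costs of walls at $h$, and by $G(h)$ the infimum
of the costs of nuclei at $h$.
\end{definition}

We will see in Lemma \ref{costs} that $R$ is strictly increasing and $G$
is strictly decreasing. With $h$ ranging over $(0,\hit)$,
$\sup\emptyset=0$ and $\inf\emptyset=\hit$, define
\begin{align*}
h_*&=\sup\{h:R(h)<G(h)\},\\
\hseed(\gamma)&=\min\bigl(h_*,\ \sup\{h:R(h)<\gamma\}\bigr),\\
\hbare(\gamma)&=\max\bigl(h_*,\ \inf\{h:G(h)<\gamma\}\bigr).
\end{align*}

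\begin{theorem}\label{main}
Let $\sigma>0$ and $Jf'(0)>1$. Then $0<h_*<\hit$. For $0<h<\hit$, in the
limit (\ref{regime}), the seeded chain satisfies
$$
\overline m\to
\begin{cases}
m_-(h)&\text{if }h<\hseed(\gamma),\\
m_+(h)&\text{if }h>\hseed(\gamma),
\end{cases}
$$
in probability. The same holds for the bare chain with $\hbare(\gamma)$ in
place of $\hseed(\gamma)$.
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions, $\hseed(\gamma)=0$ if and only if $\gamma=0$.
There is a $c=c(J,\sigma)>0$ such that, for small $\gamma$,
$$
c\sqrt\gamma\le\hseed(\gamma)\le J\sigma\sqrt{2\gamma}.
$$
For $\gamma$ above the finite value $\max(R(h_*),G(h_*))$ we have
$\hseed(\gamma)=\hbare(\gamma)=h_*$.
\end{corollary}

\begin{theorem}\label{limits}
(i) For fixed $J>1$,
$$
0<\liminf_{\sigma\to0}\frac{h_*}{\hit}\le
\limsup_{\sigma\to0}\frac{h_*}{\hit}<1 .
$$
(ii) For fixed $\sigma>0$ and $0<\alpha<1$, as $J\to\infty$,
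$$
\frac{R(\alpha J)}{J^2}\to\frac{\alpha^3}{12\sigma^2},\qquad
\frac{G(\alpha J)}{J^2}\to\frac{(1-\alpha)^3}{12\sigma^2},
$$
and $h_*/\hit\to1/2$.
\end{theorem}

The following picture guides the proofs. Along the chain, walls are about
$e^{nR(h)}$ windows apart and nuclei about $e^{nG(h)}$. A seeded boundary
acts as one more nucleus, at distance $e^{n\gamma}$. A typical position
ends in the stable phase when it is closer to a nucleus than to a wall.

\section{Walls and Nuclei}

\subsection{General Properties}

A {\it profile} is a $2J$-Lipschitz function from $\mathbb R$ to $[-b,b]$.
Let $y$ be a supersolution for a defect at $h\in(0,\hit)$, with limits at
$\pm\infty$. These limits belong to the set (\ref{const}). The function
$T_h^Fy$ is again a supersolution, it is a profile, and its limits have
the same signs. So the supersolutions in the definition can be taken to be
profiles. Note also that $T_h^Fy\le b$ for every medium and every $y$, and
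that reflecting a defect preserves its cost.

The first lemma is the deterministic form of threshold saturation. Its
proof is the usual area argument \cite{YJNP}, \cite{KRU2}.

\begin{lemma}\label{pure}
The pure medium is not a wall at any $h\in(0,\hit)$.
\end{lemma}

\begin{IEEEproof}
Suppose it is, with profile $y$. Translates and infima of supersolutions
are supersolutions, hence so is
$$
\tilde y(x)=\min\bigl(y_+,\ \inf\nolimits_{s\ge0}y(x+s)\bigr).
$$
By (\ref{const}), this Lipschitz function increases from some
$c\in[y_-,y_0]$ to $y_+$. Put $m=f(\tilde y)$. For every $s$,
$$
\int m'(x)\,[m(x+s)+m(x-s)]\,dx=f(y_+)^2-f(c)^2,
$$
since the left side is the integral of $\frac d{dx}[m(x)m(x+s)]$. We
integrate $\tilde y-T_h\tilde y\ge0$ against $m'$ and get
$$
0\le\int_c^{y_+}(u-h-Jf(u))f'(u)\,du .
$$
Replacing $c$ by $y_-$ can only increase this integral. The resulting
expression vanishes at $h=0$ by symmetry, and its derivative in $h$ is
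$m_--m_+<0$. It is therefore negative, a contradiction.
\end{IEEEproof}

\subsection{Cutting a Profile}

We need to separate a defect from the rest of the chain, over a distance
that does not depend on the defect. Fix $\delta>0$ and put
$K=\lceil 8J^2/\delta\rceil+2$. The {\it window} of $x$ is
$[x-\frac12,x+\frac12]$.

Given a profile $y$, start at a point $x_0$. As long as the minimum of $y$
on the window of the current point is smaller than the current value by
more than $\delta/2J$, move to the leftmost minimizer. This stops after at
most $8J^2/\delta$ steps, at a {\it cut point} $x_c$ that satisfies
$|x_c-x_0|\le4J^2/\delta$, $y(x_c)\le y(x_0)$ and
\begin{equation}\label{cutpoint}
y\ge y(x_c)-\frac{\delta}{2J}\quad\text{on the window of }x_c .
\end{equation}
We call $x_0$ {\it high} if $y(x_c)>0$, and {\it low} otherwise. This
depends only on $y$ and $\delta$.

\begin{lemma}\label{cut}
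Let $\delta<h<\hit$, let $F_x=f$ for $|x-x_0|\le K$, and suppose that
$T_h^Fy(x_c)\le y(x_c)$. If $x_0$ is high then $y(x_0)\ge y_+(h-\delta)$.

Moreover, there is a profile $\tilde y$ which equals $y$ on
$[x_c,\infty)$, and on $(-\infty,x_0-K]$ equals $a$ if $x_0$ is low and
$b$ if it is high, with the following property. Let $\tilde F$ be pure to
the left of $x_c$ and equal to $F$ to the right. Then
$T_{h-\delta}^{\tilde F}\tilde y\le\tilde y$ at every $x<x_c$, and at
every $x\ge x_c$ where $T_h^Fy\le y$. The same holds with left and right
exchanged.
\end{lemma}

\begin{IEEEproof}
Put $c=y(x_c)$. By (\ref{cutpoint}), $h-\frac\delta2+Jf(c)\le c$. So $c$
lies in one of the two intervals (\ref{const}) for the field
$h-\frac\delta2$. This proves the first claim.

Let $\tilde y=c$ on $[x_c-1,x_c]$. Further to the left, let it move with
slope of size $\delta/J$ to whichever of $a,b$ lies in the same interval
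as $c$, and then stay constant. The ramp has length at most $4J^2/\delta$.

For $x\ge x_c$ we have $\tilde y\le y+\delta/2J$ on the window of $x$,
which gives the inequality there.

Let $x_c-\frac12\le x<x_c$. The windows of $x$ and $x_c$ both contain
$[x_c,x+\frac12]$, where $\tilde y=y$. On the rest of the first window
$\tilde y=c$, and on the rest of the second $y\ge c-\delta/2J$. Hence
$T_h^{\tilde F}\tilde y(x)\le T_h^Fy(x_c)+\frac\delta2\le c+\frac\delta2$.

For $x<x_c-\frac12$ we have $\tilde y\le\tilde y(x)+\delta/2J$ on the
window of $x$. Thus
$T_{h-\delta}^{\tilde F}\tilde y(x)\le h-\frac\delta2+Jf(\tilde y(x))$,
which is at most $\tilde y(x)$ by (\ref{const}).
\end{IEEEproof}

\begin{lemma}\label{normal}
Let $2\delta<h<\hit$. Suppose that a defect supported in $[x_1,x_2]$ has a
supersolution $y$ at $h$ with limits at $\pm\infty$. Then it has a
supersolution at $h-2\delta$ which is a profile and is constant on each
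side of $[x_1-2K,x_2+2K]$. The constant is $a$ on a side where the limit
of $y$ is negative, and $b$ where it is positive.
\end{lemma}

\begin{IEEEproof}
Take $y$ to be a profile. Apply Lemma \ref{cut} at $x_1-K$ and at $x_2+K$,
each time keeping the side that contains the defect. Suppose that one of
the resulting constants has the wrong sign. Cut $y$ at that point and keep
the outer side instead. Up to a reflection, this shows that the pure
medium is a wall at $h-\delta$, contrary to Lemma \ref{pure}.
\end{IEEEproof}

\subsection{Costs}

We use two standard facts \cite{BLM}. For a probability law $\rho$ and a
bounded function $\tau$,
\begin{equation}\label{DV}
\int\tau\,d\rho\le D(\rho\|\nu)+\ln\int e^\tau d\nu .
\end{equation}
If $\tau$ is $\theta$-Lipschitz with $\int\tau\,d\nu=0$, the last term is
at most $\theta^2\sigma^2/2$. Take $\tau=\pm\theta(\tanh(y+H)-f(y))$ and
optimize over $\theta$. For the medium of a defect this gives
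$|F_x(y)-f(y)|\le\sigma\sqrt{2D(\pi_x\|\nu)}$. So for any interval $Q$ of
unit length,
\begin{equation}\label{transport}
\int_Q\sup_y|F_x(y)-f(y)|\,dx\le\sigma\sqrt{2S(\pi)} .
\end{equation}
Our examples are {\it shifts}, in which $\pi_x$ is $\nu$ translated by
$\xi(x)$. A shift has $F_x(y)=f(y+\xi(x))$ and cost
$\int\xi^2dx/2\sigma^2$.

\begin{lemma}\label{costs}
On $(0,\hit)$, $R$ and $G$ are finite, $R$ is strictly increasing, $G$ is
strictly decreasing, and
\begin{equation}\label{lower}
R(h)\ge\frac{h^2}{2J^2\sigma^2},\qquad
G(h)\ge\frac{(\hit-h)^2}{2J^2\sigma^2}.
\end{equation}
Furthermore $R(h)=O(h^2)$ as $h\to0$, and
\begin{equation}\label{Gup}
G(h)\le44J^2(\hit-h)/\sigma^2\quad\text{for }h\ge\tfrac23\hit .
\end{equation}
\end{lemma}

\begin{IEEEproof}
{\it Lower bounds.} By (\ref{transport}), a supersolution for $\pi$ at $h$
is one for the pure medium at $h-J\sigma\sqrt{2S(\pi)}$. For a wall, Lemma
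\ref{pure} forbids this field to be positive. Also, if
$h+J\sigma\sqrt{2S(\pi)}\le\hit$, then the constant $a$ is a supersolution
for $\pi$ at $h$, and $\pi$ is inert. This proves (\ref{lower}).

{\it Nuclei.} Take $\delta=\min(h/2,\hit-h)$ and shift by
$\xi=\hit-h+\delta$ on $[-K,K]$. Suppose that this defect is inert, with
profile $y$. Let $c$ be the value of $y$ at the cut point reached from
$x_0=0$. By (\ref{cutpoint}),
$$
c\ge h-\delta/2+Jf(c+\xi).
$$
If $c+\xi\le0$ then $Jf(c+\xi)\ge c+\xi-\hit$, and we get
$c\ge c+\delta/2$. So $c+\xi>0$, and the display gives $c>0$. Since
$\xi>0$, $y$ is also a supersolution for the pure medium. We cut it at the
high point $0$ and keep the left side. Then the pure medium is a wall at
$h-\delta$, which is impossible. Hence $G(h)\le K\xi^2/\sigma^2<\infty$.
For $h\ge\frac23\hit$ we have $\xi=2\delta$, and $K\le11J^2/\delta$ gives
(\ref{Gup}).

{\it Walls.} Shift by $a-b$ on $[-1,1]$. The function equal to $a$ for
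$x\le0$ and to $b$ for $x>0$ is then a supersolution. So $R(h)<\infty$.

For small $h$ we use a kink. On odd functions, and for $x\ge0$, we have
$T_0y(x)=J\int_{|x-1/2|}^{x+1/2}f(y)$. So $T_0$ preserves the order of odd
functions on $x\ge0$. The iterates of $y_+(0)\,{\rm sgn}(x)$ are odd and
nondecreasing in $x$, and on $x\ge0$ they form a decreasing sequence.
Choose $\eps,k>0$ so small that $\eps<y_+(0)$, $k<1$ and
$J\frac{f(\eps)}\eps\frac{\sin(k/2)}{k/2}\ge1$. Then
$\phi(x)=\eps\sin(kx){\bf 1}_{|x|\le\pi/k}$ satisfies $T_0\phi\ge\phi$ on
$x\ge0$, so the iterates stay above $\phi$ there. Their limit is therefore
a nondecreasing odd solution of $Y=T_0Y$, with $Y(\pm\infty)=\pm y_+(0)$.

Since $Jf'(y_+(0))<1$, there are $X$, $\theta<1$ and $0<t_0<Y(X)$ such
that $Jf'(u)\le\theta$ for $|u|\ge Y(X)-t_0$. Suppose that
$t=h/(1-\theta)\le t_0$, and shift by $-t$ on $[-X,X]$. Then
$F_x(Y(x)+t)\le f(Y(x))+\theta t/J$ for all $x$. Hence
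$T_h^F(Y+t)\le h+Y+\theta t=Y+t$, and
\begin{equation}\label{Rup}
R(h)\le\frac{Xh^2}{(1-\theta)^2\sigma^2}.
\end{equation}

{\it Monotonicity.} Replace a defect $\pi$ by $(1-p)\pi+p\nu$. By
convexity the new cost is at most $(1-p)S(\pi)$, and the operator changes
by at most $2Jp$. Therefore $R(h)\le(1-p)R(h+2Jp)$ and
$G(h+2Jp)\le(1-p)G(h)$. Both functions are positive and finite, so they
are strictly monotone.
\end{IEEEproof}

Lemma \ref{costs} shows that $R<G$ near $0$ and $R>G$ near $\hit$. This
proves $0<h_*<\hit$. Corollary \ref{cor} follows from (\ref{lower}),
(\ref{Rup}) and the definitions of $\hseed$ and $\hbare$.

\section{Long Chains}

We now prove the convergence statements of Theorem \ref{main}.

\subsection{The Sample as a Medium}

Draw the fields $H_{iz}$ for all $z\in\mathbb Z$. To position $z$ attach
the cell of length $1/(2w+1)$ centered at $z/(2w+1)$. On this cell let
$\pi_x$ be the empirical law of $H_{1z},\dots,H_{Nz}$. This defines the
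{\it sample medium}. The {\it chain medium} $C$ equals the sample medium
on the cells with $|z|\le L$. On the other cells $C_x$ is the constant
prescribed by the boundary condition. Extend $y^*$ by linear interpolation
between the centers of the cells, which makes it a profile. We use two
properties of $y^*$.
\begin{itemize}
\item[(P1)] $\sup_x|y^*-T_h^Cy^*|=O(1/w)$.
\item[(P2)] For fixed $\delta>0$ and $w$ large, $y^*\le v+O(1/w)$ for every
profile $v$ with $T_{h+\delta}^Cv\le v$.
\end{itemize}
Indeed, a profile varies by $O(1/w)$ on a cell. So at the centers of the
cells, $T_h^C$ agrees on profiles with one step $y^t\mapsto y^{t+1}$ of
(\ref{mp}), up to $O(1/w)$. This gives (P1). It also gives $y^t\le v$ at
the centers, by induction on $t$, and hence (P2).\footnote{BP on the spin
system, started from fully negative messages, is monotone as well. Its
beliefs obey (\ref{mp}) up to an error $O(1/n)$ in the argument of each
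$\tanh$. So its output also satisfies (P1) and (P2), and Theorem
\ref{main} applies to it.}

Put the origin at an endpoint of a cell, and call the intervals $[j,j+1]$,
$j\in\mathbb Z$, {\it blocks}. Distinct blocks carry independent fields.
Two media $F,F'$ are {\it $\eta$-close} on a union of blocks if
$$
\Bigl|\int_Q[F_x(y(x))-F'_x(y(x))]\,dx\Bigr|\le\eta
$$
for every profile $y$ and every interval $Q$ inside one of these blocks.
On profiles, their operators then differ by at most $2J\eta$ at every
point whose window lies in the union.

\begin{lemma}\label{LD}
Fix $\eta>0$, $s>0$ and an integer $\ell\ge1$, and let $w\to\infty$.

(a) For a fixed defect $\pi$ of finite cost, the sample medium is
$\eta$-close to $\pi$ on $[0,\ell]$ with probability at least
$e^{-nS(\pi)-o(n)}$.

(b) Except with probability $e^{-ns+o(n)}$, it is $\eta$-close on
$[0,\ell]$ to some defect supported in $[0,\ell]$ of cost at most $s$.
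\end{lemma}

\begin{IEEEproof}
Divide $[0,\ell]$ into pieces, each a run of cells of length between $1/k$
and $2/k$. Divide the axis of $H$ into finitely many intervals, called
bins, on each of which $\tanh(y+H)$ varies by at most $1/k$ for every
$|y|\le b$. The {\it type} of a family $(\pi_x)$ lists, for each piece,
the average mass given to each bin. If the types of two families are
within $1/k$ in total variation on every piece, their media are
$O(J/k)$-close. To see this, freeze $y$ on each piece and $H$ on each bin,
and discard the two pieces at the ends of $Q$. Fix $k$ so that this error
is below $\eta$.

For a type $\omega$, let $\pi^\omega$ be the defect of that type which is
supported in $[0,\ell]$, constant on each piece, and proportional to $\nu$
on each bin. By the method of types \cite[Ch.~11]{CT}, the type of the
sample has $n^{O(1)}$ possible values, and each possible value $\omega$
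has probability $e^{-nS(\pi^\omega)+O(\ln n)}$. This proves (b). If
$\omega$ is the type of $\pi$, then $S(\pi^\omega)\le S(\pi)$ by the
log-sum inequality. There is a possible type within $O(1/n)$ of $\omega$,
and its cost differs from $S(\pi^\omega)$ by $o(1)$. This proves (a).
\end{IEEEproof}

\subsection{Geometry of a Typical Sample}

We show that $\overline m\to m_-(h)$ if, for some $h'\in(h,\hit)$,
\begin{itemize}
\item[(A1)] $R(h')<\min(G(h'),\gamma)$, or
\item[(A2)] $\gamma<G(h')$ and the chain is bare,
\end{itemize}
and that $\overline m\to m_+(h)$ if, for some $h'\in(0,h)$,
\begin{itemize}
\item[(B1)] $G(h')<\min(R(h'),\gamma)$, or
\item[(B2)] $\gamma<R(h')$ and the chain is seeded.
\end{itemize}
These cases cover the theorem. Take $h'$ strictly between $h$ and the
threshold. If $h<\hseed$, then (A1) holds. If $h>\hseed$ and (B2) fails,
then $R<\gamma$ on $(0,h')$. This forces $h_*=\hseed<h'$, and so (B1)
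holds. In the same way, $h>\hbare$ gives (B1), and $h<\hbare$ gives (A2)
or (A1).

The average of $y^*$ over the chain is $h+J\overline m+o(1)$, and $y^*$ is
a profile. So it is enough to prove that $y^*\to y_\pm(h)$ in probability
at a cell endpoint, uniformly over endpoints whose distance to both ends
is at least a fixed fraction of the length of the chain. We take such a
point as the origin.

Choose $s<s'$ strictly between the two sides of the inequality that
defines the case, and put $I=[-e^{sn},e^{sn}]$. Eventually the chain
contains $2I$ in cases (A1) and (B1), and is contained in $I$ in cases
(A2) and (B2). Fix $\delta>0$ with
$4\delta<\min(h,\hit-h,|h-h'|)$, and let $K$ be as before. From now on
``close'' means $\eta$-close with $\eta=\delta/4J$. Passing to a close
medium changes the operator by at most $\delta/2$.

A block is {\it good} if the sample medium is close to the pure one on it.
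By (\ref{transport}), and Lemma \ref{LD}(b) applied with $\eta/2$, a block
fails to be good with probability at most $e^{-\kappa n}$, for some
$\kappa>0$ and all large $w$. Partition the line into {\it stretches} of
$4K+2$ blocks, one of them centered at the origin. A {\it buffer} is a
stretch of good blocks. A {\it gap} is a maximal run of stretches that are
not buffers. The following events have probability tending to one.
\begin{itemize}
\item[(E1)] For any fixed $r$, all blocks within distance $r$ of the
origin or of an end of the chain are good.
\item[(E2)] Every gap that meets $2I$ has bounded length, and on it the
sample medium is close to a defect supported in the gap, of cost at most
$s'$.
\item[(E3)] Fix a defect of cost less than $s$ and an interval of blocks
in which it is supported. Each of $[\frac12e^{sn},e^{sn}]$ and
$[-e^{sn},-\frac12e^{sn}]$ contains a translate of this interval on which
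the sample medium is close to the translated defect.
\end{itemize}
The first is immediate. For (E2), fix $k$ with $k\kappa>s$. A given run of
$k$ stretches contains no buffer with probability $O(e^{-k\kappa n})$. A
union bound over $O(e^{sn})$ locations shows that all these gaps have
fewer than $k$ stretches. A second union bound, over all runs of fewer
than $k$ stretches and using Lemma \ref{LD}(b) with $s'$, provides the
defects. For (E3), there are of order $e^{sn}$ disjoint translates. They
are independent, and Lemma \ref{LD}(a) applies to each of them.

Let $g_h(c)=h+Jf(c)$. By (E1) and (P1), $|y^*-T_hy^*|\le\delta$ on any
fixed neighborhood of the origin. If $y^*\le c$ on $[-r,r]$, iterating $r$
times gives
\begin{equation}\label{local}
g_{h-\delta}^{\circ r}(-b)\le y^*(0)\le g_{h+\delta}^{\circ r}(c).
\end{equation}
As $r\to\infty$, the left side tends to $y_-(h-\delta)$. The right side
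tends to $y_+(h+\delta)$ for $c=b$, and to $y_-(h+\delta)$ for $c$ close
to $a$. Since $\delta$ is arbitrarily small, two things remain to be shown
on the events above. In cases (A) we need $y^*\le a+o(1)$ on any fixed
neighborhood of the origin. In cases (B) we need
$y^*(0)\ge y_+(h-2\delta)$.

\subsection{Below the Threshold}

Here $s'<G(h')$, so the defect of every gap in (E2) is inert at $h'$, and
hence at $h+4\delta$. By Lemma \ref{normal} it has a supersolution at
$h+2\delta$ which is a profile and equals $a$ at distance $2K$ or more
from the gap. Let $v$ equal this profile within distance $2K$ of each gap,
and $v=a$ elsewhere. Gaps are at least $4K+2$ apart, so a window meets at
most one of these neighborhoods. It follows that $v$ is a profile which
satisfies the supersolution inequality on $I$, at $h+\delta$, for the
sample medium. It equals $a$ on the two central blocks of every buffer. By
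(E1) it also equals $a$ on any fixed neighborhood of the origin and of the
ends of the chain.

In case (A2), set $v=a$ outside the chain. Since $m_-(h)\le f(a)$, we get
$T_{h+\delta}^Cv\le v$ everywhere.

In case (A1), fix a wall at $h'$ of cost less than $s$. By Lemma
\ref{normal} it has a supersolution at $h+2\delta$ which is a profile,
equal to $a$ on the left of some interval and to $b$ on its right. Take
this interval to support the wall, and add a margin of $2(4K+2)$ blocks on
each side. By (E3) a copy of the enlarged interval occurs in $I$, to the
right of the origin. Its left margin contains a buffer, on whose central
blocks both $v$ and the profile of the wall equal $a$. To the right of the
center of this buffer, replace $v$ by the profile of the wall. Do the same
to the left of the origin with the reflected wall. Beyond the two walls
$v=b$, and there the supersolution inequality holds in any medium. So
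again $T_{h+\delta}^Cv\le v$ everywhere.

In both cases (P2) gives $y^*\le a+o(1)$ near the origin.

\subsection{Above the Threshold}

Here $s'<R(h')$. By (P1), $y^*$ satisfies the supersolution inequality at
$h-\delta$ when, on any part of the chain, the sample medium is replaced
by a close one. Consider the buffers that lie in both $I$ and the chain.
Call such a buffer high or low according to the nature of its center for
the profile $y^*$.

Take two consecutive buffers. Replace the sample medium by the pure one on
them, and by the defect from (E2) on the gap between them, if there is
one. Apply Lemma \ref{cut} at the two centers, keeping the part in
between. We obtain a supersolution at $h-3\delta>h'$, on the whole line,
for a defect of cost at most $s'$. If one buffer were high and the other
low, this defect or its reflection would be a wall at $h'$, contrary to
$s'<R(h')$. So the buffers are all high or all low.

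In case (B1), fix a nucleus at $h'$ of cost less than $s$, with margins of
$2(4K+2)$ blocks on both sides of its support. By (E3) a copy occurs in
$I$, and each margin contains a buffer. Replace the sample medium by the
nucleus on this copy, and cut at the centers of the two buffers. If they
were low, the nucleus would be inert at $h-3\delta$, and hence at $h'$. So
they are high.

In case (B2), consider the last stretch contained in the chain. By (E1) it
is a buffer, and we may take the medium to be pure from this stretch up to
the right end. Suppose that it is low. Cut at its center and keep the
right side. This gives a supersolution $\tilde y$ at $h-2\delta$, with
limits $a$ and $y_+(h)$, for the medium which is pure up to the end of the
chain and equals $m_+(h)=f(y_+(h))$ beyond it. Then
$\min(\tilde y,y_+(h))$ is a supersolution at $h-2\delta$ for the pure
medium, with the same limits. This contradicts Lemma \ref{pure}.

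In both cases all the buffers are high, including the one centered at the
origin. Lemma \ref{cut} gives $y^*(0)\ge y_+(h-2\delta)$. The proof of
Theorem \ref{main} is complete.

\section{Weak Disorder and Strong Coupling}

In this section we prove Theorem \ref{limits}.

\subsection{Small $\sigma$-Limit}

Fix $J>1$. We have $|f-\tanh|\le\sigma$, so $\hit$ tends to the iterative
threshold $h_0>0$ of the model without disorder. Fix $h<h_0$ close enough
to $h_0$. Then (\ref{lower}) and (\ref{Gup}) give $G(h)<R(h)$ for all
small $\sigma$. Hence $\limsup h_*<h_0$.

Now fix a small $h>0$. Carry out the construction that led to (\ref{Rup})
with $\tanh$ in place of $f$ and $2h$ in place of $h$. The constants $X$
and $\theta$ then depend only on $J$. When $J\sigma\le h$, the same shift
and the same function $Y+t$ give a wall at $h$ for $f$. So
$\sigma^2R(h)\le4Xh^2/(1-\theta)^2$. By (\ref{lower}),
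$\liminf\sigma^2G(h)\ge(h_0-h)^2/2J^2$, which is larger if $h$ is small
enough. Hence $\liminf h_*>0$, and (i) follows.

\subsection{Large $J$-Limit}

Fix $\sigma$ and put $h=\alpha J$. Since
$\hit=\max_{y\ge0}(Jf(y)-y)$, we have $\hit/J\to1$. Below, $\eps>0$ is
small and fixed while $J\to\infty$, and is then sent to zero.

\subsubsection{A cheap wall}
Let $\bar x$ be the point of $[-\frac12,\frac12]$ nearest to $x$, and put
$y(x)=J(\alpha+\eps+2\bar x)$. Shift by $\xi(x)=-J(\alpha+2\eps+2x)_+$ for
$x<0$ only. For $x<0$ we have $y+\xi\le-\eps J$, so
$F_x(y(x))\le-1+\eps$. Hence $T_h^Fy\le J(\alpha+2\bar x+\eps)=y$. The
defect is a wall, and
$$
R(\alpha J)\le J^2(\alpha+2\eps)^3/12\sigma^2 .
$$

\subsubsection{Lower bound for walls}
Take any wall, with profile $y$. Put $q(x)=\frac12(1-F_x(y(x)))\in[0,1]$
and $M(x)=\int_x^{x+1/2}q$. We have $M>\frac14$ near $-\infty$. We have
$M<\eps$ near $+\infty$, because $y(+\infty)\ge y_+\ge\alpha J$. Let $x_2$
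be the first point where $M=\eps$, and put $r(x)=\int_x^{x_2}q$. Since
$M>\eps$ to the left of $x_2$, there is an $x_1\ge x_2-1/\eps$ with
$r(x_1)=\frac12$. For $x\in[x_1,x_2]$, the integral of $q$ over the window
of $x$ is at most $\frac12+r(x)+\eps$. Therefore
$$
y(x)\ge T_h^Fy(x)\ge J(\alpha-2\eps-2r(x)).
$$
Let $A=\{H<\eps J-y(x)\}$ and $\theta=(y(x)-\eps J)_+^2/2\sigma^2$. Then
$\pi_x(A)\ge q(x)-e^{-2\eps J}$ and $\nu(A)\le e^{-\theta}$. For large
$J$, (\ref{DV}) with $\tau=\theta{\bf 1}_A$ gives
$D(\pi_x\|\nu)\ge\theta q(x)-1$. We integrate over $[x_1,x_2]$, using
$dr=-q\,dx$:
\begin{align*}
S(\pi)&\ge\frac{J^2}{2\sigma^2}\int_0^{1/2}(\alpha-3\eps-2r)_+^2\,dr
-\frac1\eps\\
&=\frac{J^2(\alpha-3\eps)^3}{12\sigma^2}-\frac1\eps .
\end{align*}

\subsubsection{A cheap nucleus}
Shift by $\xi(x)=J(1-\alpha+2\eps-2x)_+$ for $x\ge0$ only, and let $y$ be
any supersolution. Suppose that $y+\xi\ge\eps J/2$ on $[0,t)$, which is
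vacuous for $t=0$. On this interval $F_x(y(x))\ge1-\eps$. The window of a
point $x\in[t,t+\eps/2]$ covers a part of it of length at least
$t'=\min(t,\frac{1-\eps}2)$. Hence
$$
y(x)\ge J(\alpha-1+2t'-\eps/2).
$$
If $t'=t$, adding $\xi(x)$ gives $y(x)+\xi(x)\ge\eps J/2$. Otherwise
$y(x)\ge J(\alpha-3\eps/2)\ge\eps J/2$. By induction, $y+\xi\ge\eps J/2$
on $[0,\infty)$. So $y$ cannot have a negative limit at $+\infty$. The
defect is a nucleus, and
$$
G(\alpha J)\le J^2(1-\alpha+2\eps)^3/12\sigma^2 .
$$

\subsubsection{Lower bound for nuclei}
Take $\eps=(1-\alpha)/k$ with $k$ an integer. For a nucleus, none of the
constants $-j\eps J$, $1\le j\le k$, is a supersolution. So for each $j$
there is a window over which $\frac12(1+F_x(-j\eps J))$ has integral
larger than $(k-j)\eps/2$. Let $U$ be the union of these $k$ windows, and
let $A_j=\{H>(j-1)\eps J\}$. Then
$$
\int_U\pi_x(A_j)\,dx\ge(k-j)\eps/2-ke^{-2\eps J}.
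$$
Put $\theta_j=((j-1)\eps J)^2/2\sigma^2$ and
$\tau=\sum_{j=2}^k(\theta_j-\theta_{j-1}){\bf 1}_{A_j}$. Since
$\nu(A_j)\le e^{-\theta_j}$, we have $\int e^\tau d\nu\le k$. Integrating
(\ref{DV}) over $U$ gives
$$
S(\pi)\ge\sum_{j=2}^k(\theta_j-\theta_{j-1})\frac{(k-j)\eps}2
-k\ln k-o(1).
$$
The sum, divided by $J^2$, does not depend on $J$. As $k\to\infty$ it
tends to
$$
\frac1{2\sigma^2}\int_0^{1-\alpha}(1-\alpha-u)\,u\,du
=\frac{(1-\alpha)^3}{12\sigma^2}.
$$

These four bounds prove the two limits in (ii). For large $J$ they give
$R(\alpha J)<G(\alpha J)$ if $\alpha<\frac12$, and the reverse inequality
if $\alpha>\frac12$. Hence $h_*/J\to\frac12$, which completes the proof.

\section{Discussion}

The two familiar thresholds of a mean field system can be read off its Van
der Waals curve. The third is defined through the large deviations of the
disorder. Weak disorder makes walls and nuclei rarer, but it multiplies
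both costs by a factor of order $\sigma^{-2}$. It therefore delays the
failure of saturation to greater lengths without removing it.

The value $1/2$ at strong coupling reflects a symmetry between the two
optimal defects. A wall must hold down the spins just ahead of the front,
with fields whose size falls linearly from $h$ to zero. A nucleus must
turn up the first spins of a droplet, with fields that fall from $J-h$ to
zero at the same slope. The two cost the same when $h=J/2$.

Several questions remain. We have no closed form for $h_*$ at finite $J$,
and we have not treated a fixed window or a field exactly at the
threshold. One may also ask whether coupling in two dimensions, where a
front can go around a wall, restores saturation at all sizes. The most
interesting extension would be to unterminated convolutional LDPC codes.
There the graph is random too, and the proofs above do not apply. The
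question is whether their bit error rate has a threshold strictly between
the BP and maximum-a-posteriori thresholds.

\end{document}
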